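\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\TT}{\mathbb T}
\newcommand{\one}{\mathbf 1}
\newcommand{\cB}{\mathcal B}
\newcommand{\Lip}{\operatorname{Lip}}

\title{Trading numerical rank for stretch:\\ charts which do not depend on the field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A field of smoothness $s$ on the $d$-dimensional torus, $d\ge2$, can need canonical rank of order
$\varepsilon^{-(d-1)/s}$ to be approximated within $\varepsilon$ in the maximum norm. We ask how much of this rank a chart
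can remove if its stretch, that is, its Lipschitz constant, is at most $K$. For every $K$ up to a positive power of
$1/\varepsilon$, the answer in the worst case is a factor $K$, up to logarithms. No chart gains more, even one chosen for
the field, and the gain is attained by a chart which is the same for all fields. When $s<(d-1)/2$, this chart has a short
closed formula and preserves volume, and the law holds until the rank reaches $\varepsilon^{-2}$, an exponent which does
not depend on the dimension. In that range the law also holds in the mean-square norm, for volume-preserving charts shared
by all fields. Finally, no shared chart can lower the exponent $2$ for all $s$. Constants and powers of logarithms depend
on $d$ and $s$.
\end{abstract}

\section{Introduction}\label{sec:intro}

The rank of a field depends on the coordinates in which it is sampled. Tran and Truong~\cite{TT} study this dependence for
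charts which follow the level sets of the field. On a band without critical points such a chart gives rank one, and they
bound the rank which misalignment adds. But the chart then holds the information which the factors have lost. They observe
that it is useful only if it is cheap to store or serves many fields, and they ask for lower bounds on the least rank over
charts of bounded distortion or bounded storage~\cite[Open problem~(ii)]{TT}.

We study the worst-case form of this question: \emph{how much rank does a given amount of distortion buy?} Let $\cB^s$ be
the unit ball of $C^s(\TT^d)$. A chart is a Lipschitz homeomorphism $X$ from the computational torus to the physical one,
and its \emph{stretch} is $\Lip(X)$. Let $r_\varepsilon(f)$ be the least canonical (CP) rank of a function within
$\varepsilon$ of $f$ in the maximum norm; for $d=2$, this is the usual matrix rank. The chart may be chosen after the field
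or before it, which gives two quantities,
\[
R(\varepsilon,K)=\sup_{U\in\cB^s}\ \min_{\Lip(X)\le K}r_\varepsilon(U\circ X)
\ \le\
R^*(\varepsilon,K)=\min_{\Lip(X)\le K}\ \sup_{U\in\cB^s}r_\varepsilon(U\circ X).
\]
The identity chart gives $O(\varepsilon^{-(d-1)/s})$. One might expect that a chart which knows nothing about the field
cannot improve on this. In the range below, it does as well in the worst case as a chart which knows the field.

\begin{theorem}[Rank against stretch]\label{thm:main}
Let $d\ge2$ and $s>0$. There are $c,C,\kappa>0$, depending only on $d$ and $s$, with $\kappa\ge(d-1)/s-2$, such that for
$0<\varepsilon\le\frac12$ and $1\le K\le\varepsilon^{-\kappa}$,
\[
\frac{c}{\log(2K)}\,\frac{\varepsilon^{-(d-1)/s}}{K}
\ \le\ R(\varepsilon,K)\ \le\ R^*(\varepsilon,K)\ \le\
C\,\frac{\varepsilon^{-(d-1)/s}}{K}\,\log^C(1/\varepsilon).
\]
The upper bound is attained by a $C^\infty$ diffeomorphism. The lower bound holds for all $K\ge1$.
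\end{theorem}

There are four parts, which occupy Sections~\ref{sec:chart}--\ref{sec:floor}.
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item \emph{One chart for every field} (Section~\ref{sec:chart}). We give an explicit volume-preserving chart which depends
on a single integer. For $s\le(d-1)/2$, it gives every field in $\cB^s$ the rank
$\varepsilon^{-2}+\varepsilon^{-(d-1)/s}/K$, up to logarithms (Theorem~\ref{thm:explicit}). For Lipschitz fields in ten
variables, for example, the exponent falls from $9$ to $2$. The inverse of this chart also has stretch $O(K)$.
\item \emph{The same gain at every smoothness} (Section~\ref{sec:smooth}). A variant gains the factor $K$, with no
logarithm, for all $d$ and $s$, when $K$ is at most a small power of $1/\varepsilon$ (Theorem~\ref{thm:smooth}). This covers
smooth fields in the plane. The variant does not preserve volume, and we do not bound the stretch of its inverse.
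\item \emph{No chart gains more than its stretch} (Section~\ref{sec:lower}). The nesting of the level sets survives every
change of coordinates, so the factors must record it (Theorem~\ref{thm:lower}). For volume-preserving charts which are
shared or cheaply stored, the same lower bound holds in the mean-square norm (Theorem~\ref{thm:frob}).
\item \emph{The limit of a shared chart} (Section~\ref{sec:floor}). Whatever its stretch, a chart leaves some field in
$\cB^s$ with rank $\varepsilon^{-2/(1+6s)}$, up to a logarithm (Theorem~\ref{thm:floor}).
\end{enumerate}

Several tools are borrowed. Encoding several variables in the digits of one goes back to Kolmogorov~\cite{Kol}, and the
direction $(1,k,\dots,k^{d-1})$ is that of Korobov's lattice rules~\cite{Kor}. Lemma~\ref{lem:cut} combines Maurey's
sampling argument~\cite{Pisier} with the logarithmic bound for triangular truncation~\cite{KP}. The lower bounds use
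Warren's count of sign patterns~\cite{Warren} and a lemma of Meshulam~\cite{Mesh}. The new ingredients are the chart, its
multiscale analysis, and lower bounds which hold in all charts at once.

\emph{Related work.} Dektor and Venturi~\cite{DV} lower tensor ranks by optimizing over linear volume-preserving maps for a
given field, and Eigel et al.~\cite{EMNS} study compositions of tensor trains. Rates of canonical approximation in fixed
coordinates are treated in~\cite{BT}. Entrywise approximations of rank $\varepsilon^{-2}$ times a logarithm are known for
arrays of small factorization norm~\cite{ALSV,UT,Bud}, and the identity matrix shows that this order is nearly
optimal~\cite{Alon09}. A general smooth field in many variables does not come with such a norm bound. The role of our chart
is to reduce every field to a few fixed sets which do. For Fourier series, the improvement of a function or of a compact
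family by a change of variable is the subject of the Bohr--P\'al theorem and its descendants; see~\cite{LO}.

\emph{Scope and outline.} The results are worst-case statements over $\cB^s$, in fixed dimension, on a periodic domain.
Section~\ref{sec:setting} collects two tools. Theorem~\ref{thm:main} is assembled at the end of
Section~\ref{sec:nesting}. Section~\ref{sec:disc} treats storage and open problems, and two longer proofs are deferred to
Appendix~\ref{app}.

\section{Rank in a fixed chart}\label{sec:setting}

We identify functions on $\TT^d=(\RR/\ZZ)^d$ with periodic functions on $\RR^d$, and measure distances in the maximum norm
$|\cdot|$. A field is in $\cB^s$ if its derivatives of order at most $\lceil s\rceil-1$ are bounded by one, and those of
top order are H\"older continuous with exponent $s-\lceil s\rceil+1$ and constant one. The constants $c,C>0$ depend only on
$d$ and $s$, unless a subscript shows otherwise. Throughout,
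\[
0<\varepsilon\le\tfrac12,\qquad n=\varepsilon^{-1/s},\qquad \one=(1,\dots,1).
\]

\begin{definition}
A function $F$ has \emph{rank at most $r$} if $F(x)=\sum_{j=1}^r\prod_{i=1}^da_{ji}(x_i)$ with bounded measurable real
$a_{ji}$. We write $r_\varepsilon(f)$ for the least rank of an $F$ with $\sup|f-F|\le\varepsilon$.
\end{definition}

Rank is subadditive and submultiplicative, and it does not increase when each variable is replaced by a function of that
variable. On any tensor grid, it bounds the rank of every unfolding, hence all tensor-train ranks. We use the maximum norm
because a chart does not change it: $\sup|U\circ X-F|$ is exactly the error of the reconstruction $F\circ X^{-1}$.

It suffices to approximate on a fine grid. Suppose that $\|U\|_{C^s}\le C$ and $\Lip(X)\le CK$. Then there is an $M\ge2$
with
\begin{equation}\label{eq:grid}
\log M\le C\log(K/\varepsilon)
\end{equation}
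such that $U\circ X$ varies by at most $\varepsilon/8$ on each cell of the grid $\Gamma^d$, where
$\Gamma=\{0,1/M,\dots,1-1/M\}$. An approximation on $\Gamma^d$ extends, with piecewise constant factors, to one of the same
rank, and its error grows by at most $\varepsilon/8$.

The first tool says that variables on which a field depends slowly are cheap.

\begin{lemma}[Slow variables]\label{lem:slow}
Let $\|U\|_{C^s}\le C$, let $I\subset\{1,\dots,d\}\setminus\{l\}$, and let $b_i\in\RR^d$ satisfy $|b_i|\le2/k$, where
$k\ge1$. Let $p:[0,1]\to\RR^d$ be continuous. For every integer $q\ge1$, the function
\[
f(x)=U\Bigl(p(x_l)-\sum_{i\in I}x_ib_i\Bigr),\qquad x\in[0,1]^d,
\]
is within $C(kq)^{-s}$ of a function of rank at most $Cq^{|I|}$.
\end{lemma}

\begin{proof}
Divide $[0,1]^I$ into $q^{|I|}$ equal cubes. On each, replace $f$ by its Taylor polynomial of degree $\lceil s\rceil-1$ in
the variables $x_i$, $i\in I$. The argument of $U$ moves by at most $C/(kq)$, which gives the error. Each term is a
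function of $x_l$, times a monomial, times the indicator of a cube, so it has rank one.
\end{proof}

With $k=1$, this gives the Cartesian bound $r_\varepsilon(U)\le Cn^{d-1}$. The second tool cuts a function along a set
which is not a product. A \emph{comparison} is a condition $\varphi(x_i)<\psi(x_j)$, with arbitrary real functions
$\varphi$ and $\psi$.

\begin{lemma}[Cutting]\label{lem:cut}
Let $P\subset\Gamma^d$ be a Boolean combination of $q$ comparisons. For every $\theta>0$, the indicator $1_P$ is within
$\theta$, on $\Gamma^d$, of a function of rank at most $C_q\,\theta^{-2}(\log M)^{2q+1}$.
\end{lemma}

\begin{proof}
Let $\|F\|_*$ be the least value of $\sum|c_j|$ over all representations $F=\sum c_jF_j$ on $\Gamma^d$ in which each $F_j$
is a product of univariate functions bounded by one. This norm is submultiplicative.

In a comparison, replace the at most $2M$ values of $\varphi$ and $\psi$ by their positions in increasing order, written
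with $B=\lceil\log_22M\rceil$ bits. The comparison is then the disjoint union, over $b\le B$, of the events that the first
$b-1$ bits agree and the next bits are $0$ and $1$, respectively. The indicator that two strings $u,v$ agree is
$\mathbb E\,\sigma(u)\sigma(v)$, with independent random signs $\sigma$. Hence, a comparison has norm at most $B$, and
$W:=\|1_P\|_*\le2^q(B+1)^q$.

For $\theta\ge1$ or $P=\emptyset$, take the zero function. Otherwise, write $1_P$ as the expectation of a random function
of rank one which is bounded by $W$, and average $r$ independent copies. By Hoeffding's inequality, the error at a given
node exceeds $\theta$ with probability at most $2\exp(-r\theta^2/2W^2)$. Thus,
$r=\lceil2W^2\theta^{-2}\log(4M^d)\rceil$ suffices.
\end{proof}

\section{One chart for every field}\label{sec:chart}

By Lemma~\ref{lem:slow}, we would like $d-1$ of the coordinates to be slow. No coordinate can be slow everywhere, since a
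chart maps each coordinate circle to a curve of length at least one. We therefore cut the computational cube into a bounded
number of pieces, and let the fast coordinate change from piece to piece.

\subsection{The construction}

Fix an integer $k\ge2$. Put $\nu=(1,k,\dots,k^{d-1})$ and
\[
\delta_l=k^{-l},\quad b_l=(k^{-l},\dots,k^{-1},0,\dots,0)\quad(1\le l<d),\qquad
\delta_d=1-\sum_{l<d}\delta_l,\quad b_d=-\sum_{l<d}b_l .
\]
The weights $\delta_l$ are positive with sum one, and $|b_l|\le2/k$ for all $l$. Define
\begin{equation}\label{eq:chart}
\rho(x)=\max_{z\in\ZZ^d}\Bigl(\delta\cdot z+\min_l\,(x_l-z_l)\Bigr),
\qquad
X_k(x)=\rho(x)\,\nu-\sum_{l=1}^dx_lb_l \pmod{\ZZ^d}.
\end{equation}
For $d=2$, on the unit square, this reads
\[
\rho=\max\Bigl\{\min(x_1,x_2),\ x_1-1+\frac1k,\ x_2-\frac1k\Bigr\},\qquad
X_k=\Bigl(\rho-\frac{x_1-x_2}{k},\ k\rho\Bigr).
\]

\begin{lemma}[The level function]\label{lem:rho}
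\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The function $\rho$ is $1$-Lipschitz and nondecreasing in each variable. For $z\in\ZZ^d$ and $t\in\RR$,
$\rho(x+z+t\one)=\rho(x)+\delta\cdot z+t$.
\item On $[-1,2]^d$, it is a maximum of minima of at most $d4^d$ forms $\lambda_p(x)=x_{l(p)}+c_p$.
\item The cube $[0,1]^d$ is a disjoint union of at most $C$ pieces, each a Boolean combination of at most $C$ comparisons,
such that $\rho$ equals a single form $\lambda_p$ on each piece.
\end{enumerate}
\end{lemma}

\begin{proof}
The expression maximized in~\eqref{eq:chart} is at most $\delta\cdot x$, and (i) can be read off from it. It does not
change when $\one$ is added to $z$, so we may assume that the largest entry of $z$ is $z_j=0$. Let $x\in[-1,2]^d$. If
$z_i<-3$, then raising $z_i$ to $-3$ increases $\delta\cdot z$ and leaves the minimum unchanged, because $x_i+3\ge x_j$.
Thus, only $z\in\{-3,\dots,0\}^d$ matter. This shows that the maximum is attained, and proves (ii). For (iii), classify the
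points by the signs of all differences $\lambda_p-\lambda_{p'}$.
\end{proof}

The level sets of $\rho$ are therefore staircases whose facets lie in coordinate hyperplanes. In the language
of~\cite{TT}, the coordinates on each piece are compatible with the foliation of $\rho$, but the level coordinate depends
on the piece. Moreover, every field is nearly a function of $\rho$ alone: on the cube, $U\circ X_k$ is within
$Ck^{-\min(s,1)}$ of $G\circ\rho$, where $G(t)=U(t\nu)$.

\begin{proposition}[The map $X_k$ is a chart]\label{prop:chart}
The map $X_k$ is a piecewise affine, volume-preserving homeomorphism of $\TT^d$, with $\Lip(X_k)\le Ck^{d-1}$ and
$\Lip(X_k^{-1})\le Ck$. It is a uniform limit of volume-preserving $C^\infty$ diffeomorphisms with the same bounds.
\end{proposition}

\begin{proof}
Let $A$ be the matrix with columns $a_l=\delta_l\nu-b_l$. For $l<d$, we have $a_l=(0,\dots,0,1,k,\dots,k^{d-1-l})$, with
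$l$ leading zeros. Also, $\sum_la_l=\nu$, that is, $A\one=\nu$. The matrix with columns $\nu,a_1,\dots,a_{d-1}$ is lower
triangular with entries $k^{i-j}$, and its inverse is bidiagonal with entries $1$ and $-k$. Hence, $A\in GL_d(\ZZ)$,
$\|A\|\le Ck^{d-1}$, and $\|A^{-1}\|\le Ck$. Since $Ax=(\delta\cdot x)\nu-\sum_lx_lb_l$,
\begin{equation}\label{eq:shear}
X_k(x)=A\bigl(x+g(x)\one\bigr),\qquad g(x)=\rho(x)-\delta\cdot x .
\end{equation}
By Lemma~\ref{lem:rho}(i), $g$ is periodic, $2$-Lipschitz, and constant along $\one$. Thus, $x\mapsto x+g(x)\one$ rotates
each diagonal circle of the torus rigidly. It preserves volume, and its inverse is $x\mapsto x-g(x)\one$. Mollifying $g$
keeps all these properties.
\end{proof}

\subsection{The bound}

On each piece, Lemma~\ref{lem:slow} gives rank $(n/k)^{d-1}$. Cutting out the piece to accuracy $\varepsilon$ would
multiply this by $\varepsilon^{-2}$. We avoid the product by cutting each scale separately. The fine scales carry most of
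the rank, but they have small amplitude, so a rough cut is enough for them.

\begin{theorem}[Rank in the chart $X_k$]\label{thm:explicit}
Let $0<s\le(d-1)/2$ and $k\ge2$. Then every $U\in\cB^s$ satisfies
\[
r_\varepsilon(U\circ X_k)\le C\Bigl(\varepsilon^{-2}+\frac{\varepsilon^{-(d-1)/s}}{k^{d-1}}\Bigr)\log^C(k/\varepsilon).
\]
In particular, for $k=\lceil\varepsilon^{-1/s}\rceil$, the rank is at most $C\varepsilon^{-2}\log^C(1/\varepsilon)$.
\end{theorem}

\begin{proof}
We work on the grid~\eqref{eq:grid}, with $K=k^{d-1}$.

\emph{Step 1: the scales.} On a piece $P$ of Lemma~\ref{lem:rho}(iii), where $\rho=x_l+c_p$, the function $U\circ X_k$
agrees with
\[
f_P(x)=U\Bigl((x_l+c_p)\nu-x_lb_l-\sum_{i\ne l}x_ib_i\Bigr),
\]
which is defined on the whole cube. Let $f_{P,j}$ be the approximation of Lemma~\ref{lem:slow} with $q=2^j$. Let $J\ge0$ be
the least integer for which its error bound is at most $\varepsilon/4$. Then $J\le C\log(1/\varepsilon)$, and $k2^J\le Cn$
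if $J\ge1$. Put $g_{P,0}=f_{P,0}$ and $g_{P,j}=f_{P,j}-f_{P,j-1}$. These functions have rank at most $C2^{j(d-1)}$, and
they are bounded by $\alpha_j$, where $\alpha_0=C$ and $\alpha_j=C(k2^j)^{-s}$ for $j\ge1$. Since the pieces are disjoint,
\[
\Bigl|U\circ X_k-\sum_P\sum_{j=0}^J1_P\,g_{P,j}\Bigr|\le\frac\varepsilon4 .
\]

\emph{Step 2: the cuts.} Let $Q\le C$ be the number of pieces. In the term $(P,j)$, replace $1_P$ by the approximation of
Lemma~\ref{lem:cut} with $\theta=\varepsilon/(4Q(J+1)\alpha_j)$. This adds at most $\varepsilon/4$ to the error, and the
result has rank at most
\[
C\log^C(k/\varepsilon)\sum_{j=0}^J2^{j(d-1)}\,\alpha_j^2\,\varepsilon^{-2}.
\]
The term $j=0$ is $C\varepsilon^{-2}$. Since $\varepsilon^{-2}=n^{2s}$ and $d-1\ge2s$, each term with $j\ge1$ is at most
\[
Ck^{-(d-1)}(k2^j)^{d-1-2s}\,n^{2s}\le C(n/k)^{d-1}.\qedhere
\]
\end{proof}

Since $\cB^s$ is equicontinuous, Proposition~\ref{prop:chart} gives, for each $\varepsilon$, a smooth volume-preserving
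chart with the same bounds.

\section{The same gain at every smoothness}\label{sec:smooth}

For $s>(d-1)/2$, the coarse scales dominate the last sum, and the cuts become too expensive. We then modify the chart so
that cuts are needed only where the field depends, piece by piece, on at most $d-1$ variables.

\begin{theorem}[Any smoothness]\label{thm:smooth}
Let $d\ge2$ and $s>0$. There is $\kappa_0=\kappa_0(d,s)>0$ with the following property. For every integer $k\ge2$ with
$k^{d-1}\le\varepsilon^{-\kappa_0}$, there is a $C^\infty$ diffeomorphism $X$ of $\TT^d$ such that $\Lip(X)\le Ck^{d-1}$ and
\[
r_\varepsilon(U\circ X)\le C\,\varepsilon^{-(d-1)/s}/k^{d-1}\qquad\text{for all }U\in\cB^s .
\]
\end{theorem}

We give each coordinate a slow half and a fast half. Fix smooth nondecreasing functions $t,y:\RR\to\RR$ which commute with
translation by $1$, such that $t=0$ on $[0,\frac12]$ and $y=1$ on $[\frac12,1]$. They act on vectors entrywise. Let
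$\rho_\eta$ be the convolution of $\rho$ with a standard nonnegative mollifier supported in $|u|\le\eta\le1$. It has the
properties in Lemma~\ref{lem:rho}(i). Put
\begin{equation}\label{eq:Z}
Z(x)=\rho_\eta\bigl(t(x)\bigr)\,\nu-\sum_{l=1}^dy(x_l)\,b_l .
\end{equation}
Divide $[0,1)^d$ into $2^d$ boxes $D_S$, according to the set $S=\{l:x_l\ge\frac12\}$ of fast coordinates.

\begin{lemma}[Boxes with several fast coordinates]\label{lem:transfer}
There is $\gamma=\gamma(d,s)\in(0,1)$ such that the following holds. Let $K:=k^{d-1}\le n^{\gamma/4}$ and
$\eta=n^{\gamma-1}/K$. If $U\in\cB^s$ and $|S|\ge2$, then $U\circ Z$ is within $\varepsilon/2$, on $D_S$, of a function of
rank at most $Cn^{d-1}/K$.
\end{lemma}

The proof is in Appendix~\ref{app:transfer}. The coarse part of the field stays smooth in the chart and needs no cut. The
fine part has small amplitude, and on each piece it involves one variable fewer.

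\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Take $\kappa_0=\gamma/(4s)$, and $\eta$ as in Lemma~\ref{lem:transfer}. Note that $k\le n$. If $S\subset\{l\}$, then
$t(x_i)=0$ on $D_S$ for all $i\ne l$, so $Z$ has the form $p(x_l)-\sum_{i\ne l}y(x_i)b_i$ there. Lemma~\ref{lem:slow}, with
$q=\lceil Cn/k\rceil$, gives error $\varepsilon/2$ at rank $C(n/k)^{d-1}$. Lemma~\ref{lem:transfer} covers the other boxes.
Since the indicator of a box has rank one, $r_{\varepsilon/2}(U\circ Z)\le C(n/k)^{d-1}$.

It remains to approximate $Z$ uniformly by diffeomorphisms of stretch $Ck^{d-1}$. In~\eqref{eq:Z}, replace $t$ and $y$ by
$\tilde t=(1-\tau)t+\tau\,\mathrm{id}$ and $\tilde y=(1-\tau)y+\tau\,\mathrm{id}$, which are diffeomorphisms of the circle.
The new map has stretch at most $Ck^{d-1}$, and it tends to $Z$ as $\tau\downarrow0$. In the variables $w=\tilde y(x)$, it
equals $A(w+g(w)\one)$, as in~\eqref{eq:shear}, now with the periodic function
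$g(w)=\rho_\eta(\tilde t\circ\tilde y^{-1}(w))-\delta\cdot w$. We have
\[
1+\one\cdot\nabla g=\sum_l(\partial_l\rho_\eta)\,(\tilde t\circ\tilde y^{-1})'(w_l)>0,
\]
because the $\partial_l\rho_\eta$ are nonnegative with sum one. Thus, $w\mapsto w+g(w)\one$ has positive Jacobian and maps
each diagonal circle bijectively onto itself. It is therefore a diffeomorphism.
\end{proof}

\section{No chart gains more than its stretch}\label{sec:lower}

In a chart of stretch $K$, a field with features of size $1/n$ is resolved by about $Kn$ nodes per axis. A tensor of rank
$r$ on this grid has about $rKn$ parameters, against about $n^d$ for the field. This count alone proves nothing when the
chart is chosen after the field, because the chart could hold the missing parameters. We need information which no chart
can hold.

\subsection{Counting low-rank tensors}

We use Warren's theorem~\cite{Warren} in the following form~\cite[Section~5]{Alon95}. If $p\ge v$, then $p$ real
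polynomials of degree at most $d$ in $v$ variables take at most $(8edp/v)^v$ sign patterns in $\{-,0,+\}^p$. Given a finite
set of thresholds $\tau$, the \emph{pattern} of a tensor $F$ is the list of the signs of $F(x)-\tau$, over all nodes and
thresholds.

\begin{lemma}[Patterns]\label{lem:count}
Fix at most nine thresholds, and let $m\le M\le CKm$. If the tensors of rank at most $r$ on a grid with $M$ nodes per axis
have at least $e^{cm^d}$ patterns, then $r\ge c'm^{d-1}/(K\log(2K))$.
\end{lemma}

\begin{proof}
The entries are polynomials of degree $d$ in the $v=drM$ entries of the factors. Put $u=v/m^d$. If $u\le1$, Warren's
theorem gives $c\le u\log(CK^d/u)$. In either case, $u\ge c'/\log(2K)$, and $r=um^d/(dM)$.
\end{proof}

\subsection{The nesting of level sets}\label{sec:nesting}

Consider a family of axis-parallel cubes in $(0,1)^d$, with vertices in $m^{-1}\ZZ^d$ and pairwise disjoint boundaries.
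The boundaries divide the torus into regions. The regions are the vertices of a tree, with one edge for each cube.

For each cube $Q$, let $\chi_Q$ be a product of $d$ smooth plateau functions. Each of them falls strictly from $1$ to $0$,
with a fixed profile, within distance $1/(4m)$ of the corresponding faces of $Q$. Put $W=\sum_Q(-1)^{j(Q)}\chi_Q$, where
$j(Q)$ is the number of other cubes containing $Q$. We call $W$ a \emph{nested field}. It takes values in $[0,1]$, and
$\|W\|_{C^s}\le Cm^s$. Off the disjoint collars $\{0<\chi_Q<1\}$, it equals $0$ or $1$ on each region, alternately along
the tree. In a collar, it is strictly monotone along the rays from the center of $Q$. Consequently, for $0<\tau\le1$, each
component of $\{W\ge\tau\}$ contains exactly one component of $\{W=1\}$, and the same holds for $1-W$.

The next lemma is an interleaving argument of the kind used for persistence diagrams~\cite{CEH}.

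\begin{lemma}[The tree survives every chart]\label{lem:tree}
Let $W,W'$ be nested fields, and let $X,X'$ be homeomorphisms of $\TT^d$. If $f=W\circ X$ and $f'=W'\circ X'$ satisfy
$\sup|f-f'|\le\frac14$, then the trees of $W$ and $W'$ are isomorphic.
\end{lemma}

\begin{proof}
We have
\[
\{f=1\}\subset\{f'\ge\tfrac34\}\subset\{f\ge\tfrac12\}\subset\{f'\ge\tfrac14\}.
\]
The composite of any two consecutive inclusions is a bijection on components. Hence, so is each inclusion. This matches the
regions of value $1$ of the two fields, and the regions of value $0$ are matched in the same way. If two regions of $f$ are
adjacent, then their components in $\{f\ge\frac12\}$ and $\{f\le\frac12\}$ meet. So the corresponding components of
$\{f'\ge\frac14\}$ and $\{f'\le\frac34\}$ meet. They meet in a collar of $f'$, which therefore joins the two matched
regions. A bijection between two finite trees which sends edges to edges is an isomorphism.
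\end{proof}

\begin{theorem}[Lower bound over all charts]\label{thm:lower}
Let $d\ge2$, $s>0$, and $K\ge1$. There is a $C^\infty$ field $U\in\cB^s$ such that every chart with $\Lip(X)\le K$ satisfies
\[
r_\varepsilon(U\circ X)\ge\frac{c\,\varepsilon^{-(d-1)/s}}{K\log(2K)} .
\]
\end{theorem}

\begin{proof}
For bounded $n$, the field $U\equiv1$ suffices, so let $n$ be large.

\emph{Step 1: many trees.} Put $b=2^d$. A configuration of depth $0$ is a cube of a fixed integer side $\ell_0$ which
contains between $1$ and $2b$ separated unit cubes. A configuration of depth $i+1$ is a cube of side
$\ell_{i+1}=2\ell_i+3$ which contains $b$ configurations of depth $i$, with gaps of width one. Let $N_i$ be the number of
nonisomorphic rooted trees which arise at depth $i$. Then $N_0=2b$ and $N_{i+1}\ge N_i^b/b!\ge b\,(N_i/b)^b$, so
$N_i\ge2^{b^i}$.

Rescale a configuration of depth $i$ by $m=\ell_i+3=2^i(\ell_0+3)$, and place it in $(0,1)^d$. Its tree has at most $Cm^d$
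vertices, hence at most $Cm^d$ choices of root. For large $m$, we thus obtain $e^{cm^d}$ nested fields $W$ with pairwise
nonisomorphic trees. Choose $i$ so that $m\ge cn$ and all the fields $32\varepsilon W$ lie in $\cB^s$.

\emph{Step 2: many patterns.} Suppose that each of these fields has $\varepsilon$-rank at most $r$ in some chart of stretch
at most $K$. That is, for each $W$ there are $X$ and $F$, of rank at most $r$, with $\sup|W\circ X-F|\le\frac1{32}$. Take a
uniform grid with $M=\lceil CKm\rceil$ nodes per axis, on whose cells every such $W\circ X$ varies by at most $\frac1{32}$.
Take the thresholds $0,\frac18,\dots,1$. If $F$ and $F'$ have the same pattern, then they differ by at most $\frac18$ at the
nodes, so
\[
\sup|W\circ X-W'\circ X'|\le\tfrac18+\tfrac4{32}=\tfrac14 .
\]
By Lemma~\ref{lem:tree}, $W=W'$. Thus, there are at least $e^{cm^d}$ patterns, and Lemma~\ref{lem:count} applies.
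\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound is Theorem~\ref{thm:lower}. Put $\kappa=\max\{\kappa_0,\,(d-1)/s-2\}$. For $K$ below a constant, the
identity chart gives the upper bound. Otherwise, choose $k\ge2$ with $cK\le k^{d-1}\le K$ such that the charts of
Sections~\ref{sec:chart} and~\ref{sec:smooth} have stretch at most $K$. If $K\le\varepsilon^{-\kappa_0}$, apply
Theorem~\ref{thm:smooth}. If not, then $s<(d-1)/2$ and $\varepsilon^{-2}\le n^{d-1}/K$, and we apply
Theorem~\ref{thm:explicit} and the sentence after its proof.
\end{proof}

\subsection{The mean-square norm and bounded storage}

For a volume-preserving chart, the $L^2$ error is the same in the computational and in the physical domain. It is the
continuous form of the Frobenius error used in~\cite{TT}, without normalization. The next bound covers a single shared
chart, and any family of charts whose members can be named with $O(n^d)$ bits, with a small enough constant.

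\begin{theorem}[Lower bound in $L^2$]\label{thm:frob}
Let $d\ge2$, $s>0$, and $K\ge1$. Let $\mathcal X$ be a set of at most $\exp(cn^d)$ volume-preserving charts of stretch at
most $K$. There is $U\in\cB^s$ such that, whenever $X\in\mathcal X$ and $\|U\circ X-F\|_{L^2}\le\varepsilon$, the rank of
$F$ is at least $c\,\varepsilon^{-(d-1)/s}/(K\log(2K))$.
\end{theorem}

\begin{proof}
Again let $n$ be large. Divide the physical torus into $m^d$ cubes $Q$ of side $1/m$. Let $\varphi_Q$ be a rescaled smooth
bump, supported in $Q$ and equal to $1$ on the concentric cube $\frac12Q$. Put $\theta^2=4^{-d}/8$ and
$a=\varepsilon/\theta$. For signs $\omega=(\omega_Q)$, let $U_\omega=a\sum_Q\omega_Q\varphi_Q$. These fields lie in $\cB^s$
for a suitable $m\ge cn$.

Suppose that each $U_\omega$ has a pair $(X,F)$ as in the statement, with $F$ of rank at most $r$. Divide the computational
torus into cells of side $1/M$, where $M=\lceil8Km\rceil$. By averaging, some translate of the uniform grid, with one node
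in each cell, has mean-square error at most $\varepsilon^2$. The error is then less than $a$ at all but a fraction
$\theta^2$ of its nodes. Label each cell by the sign of $F$ at its node, and carry the labels to the physical torus by $X$.
If the image of a cell meets $\frac14Q$, it lies in $\frac12Q$. Hence, the label equals $\omega_Q$ on every $\frac14Q$,
except on a set of total volume at most $\theta^2$.

Two sign vectors with the same chart and the same labels therefore differ in at most $2\theta^2(4m)^d=m^d/4$ places. By
Hoeffding's inequality, a Hamming ball of this radius contains at most a fraction $e^{-m^d/8}$ of all sign vectors. If
$|\mathcal X|\le e^{m^d/16}$, there are at least $e^{m^d/16}$ patterns for the threshold $0$, and Lemma~\ref{lem:count}
applies.
\end{proof}

Since $X_k$ preserves volume, Theorem~\ref{thm:explicit} matches this bound, up to logarithms, for $s<(d-1)/2$ and
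$K\le\varepsilon^{2-(d-1)/s}$.

\section{The limit of a shared chart}\label{sec:floor}

The term $\varepsilon^{-2}$ in Theorem~\ref{thm:explicit} comes from the corners of the staircases, where the fast
coordinate changes. A cost of this kind is unavoidable for a shared chart, however large its stretch.

\begin{theorem}[A floor for shared charts]\label{thm:floor}
Let $d\ge2$ and $s>0$. For every homeomorphism $X$ of $\TT^d$, there is $U\in\cB^s$ with
\[
r_\varepsilon(U\circ X)\ge c\,\varepsilon^{-2/(1+6s)}/\log(1/\varepsilon).
\]
\end{theorem}

As $s\to0$, the exponent tends to $2$. Thus, $2$ is the least exponent which shared charts achieve for all $s$. The proof
rests on the following lemma, proved in Appendix~\ref{app:det}. A \emph{sample matrix} of a function $f$ on $\TT^2$ has
either the entries $f(x_i,y_j)$ or the entries $f(x_i,y_j)-f(x_0,y_j)-f(x_i,y_0)+f(x_0,y_0)$, for some points $x_i,y_j$.

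\begin{lemma}[A large determinant]\label{lem:det}
Let $\Psi:\TT^2\to[0,1]$ be continuous. Suppose that $\Psi$ has a zero, and that it takes the value $1$ on every horizontal
and every vertical circle. For every $N\ge2$, there is a smooth $G$, with $|G^{(j)}|\le C_jN^{3j}$ for all $j\ge0$, such
that $G\circ\Psi$ has an $N\times N$ sample matrix $H$ with entries in $[-2,2]$ and $|\det H|\ge1$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:floor}]
We may assume that $\varepsilon$ is small. Fix a smooth $\phi:\TT^d\to[0,1]$ with $\phi(0)=0$ and $\phi=1$ outside the ball
$|p|<\frac14$. Let $\Psi$ be the restriction of $\phi\circ X$ to the $(x_1,x_2)$-torus through $X^{-1}(0)$. The image of a
coordinate circle is not contractible, so it leaves the ball. Hence, Lemma~\ref{lem:det} applies.

The field $U=a\,G\circ\phi$ lies in $\cB^s$ for $a=cN^{-3s}$. Put $r=r_\varepsilon(U\circ X)$. Then $H$ is entrywise within
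$4\varepsilon/a$ of a matrix of rank at most $r$. Choose $N$ of order $\varepsilon^{-2/(1+6s)}$, so that
$(4\varepsilon/a)^2N^2\le N/8$. If $r>N/2$, we are done. Otherwise, the $N-r$ smallest singular values of $H$ have mean
square at most $\frac14$, and the others are at most $2N$. By the inequality of the means,
\[
1\le|\det H|\le(2N)^r\,2^{-N/2},
\]
which gives $r\ge N/(2\log_2(2N))$.
\end{proof}

\section{Discussion}\label{sec:disc}

\paragraph{The cost of the chart}
The chart $X_k$ is specified by the integer $k$, and~\eqref{eq:shear} gives its inverse in closed form. So it is both cheap
to store and shared, and it needs no hypothesis on critical points. The price is resolution. A uniform computational grid
needs about $Kn$ nodes per axis to keep the physical mesh size at $1/n$. In the range of Theorem~\ref{thm:main}, the
product of this number with the least worst-case rank is $n^d$, up to logarithms, for every $K$. Thus, in the worst case, a
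chart exchanges rank for the length of the factors at a fixed rate, and it does not compress. The exchange may still be
useful for operations whose cost is linear in the number of nodes and superlinear in the rank.

\paragraph{Open problems}
(i) \emph{Large stretch.} Beyond the range of Theorem~\ref{thm:main}, our bounds do not match. In particular,
Theorems~\ref{thm:explicit} and~\ref{thm:floor} do not determine the best exponent of a shared chart for fixed $d$ and $s$.

(ii) \emph{Two-sided distortion.} For $s<(d-1)/2$ and $K\le\varepsilon^{2-(d-1)/s}$, the law is unchanged if $X^{-1}$ must
also have stretch at most $K$. We do not know the corresponding law for $s\ge(d-1)/2$.

(iii) \emph{Other formats.} Our upper bounds apply to tensor-train ranks, but for $d\ge3$ the matching lower bound concerns
the canonical rank only.

\paragraph{Limitations}
A field on a bounded domain is covered once it is extended to a periodic field, but the chart is then not fitted to the
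boundary. The constants and the powers of the logarithm grow quickly with $d$, and $\kappa_0$ is small and has not been
optimized. The charts improve the worst case only; a field which is already separable can have higher rank in them. We
report no experiments, and we make no claim about practical sizes.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:transfer}}\label{app:transfer}

Put $h=n^{\gamma-1}$, so that $\eta=h/K$, $|\nu|=K$, and $h^s=\varepsilon n^{\gamma s}$. The number $\gamma$ is chosen in
Step~4. Let $U_0$ be the convolution of $U$ with a smooth, compactly supported kernel at scale $h$, of integral one and
with vanishing moments of orders $1,\dots,\lceil s\rceil$. Let $U_1=U-U_0$. The standard estimates for such kernels give
$|D^jU_0|\le C_jh^{-j}$, $\|U_1\|_{C^s}\le C$, and
\begin{equation}\label{eq:U1}
|U_1|\le Ch^s,\qquad |U_1(p)-U_1(p')|\le Ch^s\bigl(|p-p'|/h\bigr)^{\min(s,1)} .
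\end{equation}

\emph{Step 1: the coarse part.} For $j\ge1$, we have $|D^j\rho_\eta|\le C_j\eta^{1-j}$, hence $|D^jZ|\le C_jh\eta^{-j}$. By
the chain rule, $|D^j(U_0\circ Z)|\le C_j\eta^{-j}$. Fix $j=\lceil2s/\gamma\rceil$, and take Taylor polynomials of degree
$j-1$ in $x_2,\dots,x_d$ on $q^{d-1}$ cubes. The error is at most $C_j(\eta q)^{-j}$. This is at most $\varepsilon/8$ for
some
\[
q\le C_j\,\eta^{-1}\varepsilon^{-1/j}\le C_j\,Kn^{1-\gamma/2}\le C_j\,n/K .
\]
The rank is at most $C_j(n/K)^{d-1}\le C_jn^{d-1}/K$.

\emph{Step 2: the rounded corners.} Let $\theta=c\,n^{-\gamma\max(s,1)}$. With the forms of Lemma~\ref{lem:rho}(ii),
classify the points $w\in[0,1]^d$ by the signs of
\[
\lambda_{p'}(w)-\lambda_p(w)-i\theta\eta,\qquad\text{for all }p,p'\text{ and all integers }|i|\le\lceil2/\theta\rceil .
\]
There are $Q\le C\theta^{-C}$ classes. Each is defined by at most $C$ comparisons, since it confines each difference to an
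interval or a point. On a class, $\rho$ equals one form $\lambda_p$. We claim that $\rho_\eta-\lambda_p$ varies by at most
$\theta\eta$ there.

For $|u|\le\eta$, the number $\rho(w+u)-\lambda_p(w)$ lies in $[-\eta,\eta]$. It is a fixed maximum of minima of the terms
$\lambda_{p'}(w)-\lambda_p(w)+u_{l(p')}$. Truncation to $[-\eta,\eta]$ commutes with maxima and minima, so we may truncate
each term. At two points of the class, the values of $\lambda_{p'}-\lambda_p$ either differ by at most $\theta\eta$, or are
both at least $2\eta$, or are both at most $-2\eta$. In each case, the truncated terms differ by at most $\theta\eta$.
Averaging over $u$ proves the claim.

\emph{Step 3: the fine part on one class.} Let $P$ be the set of $x\in D_S$ for which $t(x)$ lies in a given class. On
$D_S$, we have $y(x_i)=1$ for $i\in S$. By Step~2, there are an index $l$ and a vector $p_0$ such that $Z$ is within
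$K\theta\eta=\theta h$, on $P$, of
\[
Z_P(x)=p_0+t(x_l)\,\nu-\sum_{i\notin S}y(x_i)\,b_i .
\]
By~\eqref{eq:U1} and the choice of $\theta$, we have $|U_1\circ Z-U_1\circ Z_P|\le\varepsilon/16$ on $P$. If $l\notin S$,
then $t(x_l)=0$ on $D_S$, and we may omit this term. In either case, Lemma~\ref{lem:slow} applies with $I$ the complement of
$S$, and $|I|\le d-2$. It gives a function $F_P$ of rank at most $Cn^{d-2}$ within $\varepsilon/16$ of $U_1\circ Z_P$ on all
of $D_S$. In particular, $|F_P|\le C\varepsilon n^{\gamma s}$ there.

\emph{Step 4: the cuts.} The sum $\sum_P1_PF_P$ is within $\varepsilon/8$ of $U_1\circ Z$ on $D_S$. Take the
grid~\eqref{eq:grid} with $M$ even. Replace each $1_P$ by the approximation of Lemma~\ref{lem:cut} with accuracy
$c/(Qn^{\gamma s})$. This adds at most $\varepsilon/8$ to the error, and the extension from the grid adds another
$\varepsilon/8$. The rank is at most
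\[
CQ^3n^{2\gamma s}\,n^{d-2}\log^Cn\le Cn^{d-2+C_1\gamma}\log^Cn,
\]
where $C_1$ depends only on $d$ and $s$. Choose $\gamma\in(0,1)$ with $C_1\gamma\le\frac14$. Then this rank is at most
$Cn^{d-3/2}\le Cn^{d-1}/K$. Together with Step~1, the total error is at most $\varepsilon/2$.\qed

\subsection{Proof of Lemma~\ref{lem:det}}\label{app:det}

Put $h=1/(600N^3)$. Call a sequence $(u_1,v_1),\dots,(u_m,v_m)$ \emph{fresh} if, for each $j\le m$, the number
$\Psi(u_j,v_j)$ is at distance greater than $h$ from every other entry of the matrix $(\Psi(u_i,v_{i'}))_{i,i'\le j}$. A
long fresh sequence gives the determinant directly. If there is none, then the level sets of $\Psi$ are essentially
staircases, and we use their corners.

\emph{Step 1: a fresh sequence of length $N$.} Take a smooth partition of unity $(g_a)$ on $\RR$, formed by translates of
one bump with support of length $h$, such that at most two overlap at any point. We construct $G=\sum_ac_ag_a$ with
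$|c_a|\le2$, starting from $G=0$. At step $j$, choose $a$ with $g_a(\Psi(u_j,v_j))\ge\frac12$. In the leading $j\times j$
block of $(G(\Psi(u_i,v_{i'})))$, the coefficient $c_a$ affects only the last diagonal entry. So the determinant
$\Delta_j$ of this block is affine in $c_a$, with slope at least $|\Delta_{j-1}|/2$ in modulus. One of the choices
$c_a=\pm2$ gives $|\Delta_j|\ge|\Delta_{j-1}|$. Since $\Delta_0=1$, we obtain $|\Delta_N|\ge1$.

\emph{Step 2: bands with integer values.} Otherwise, take a fresh sequence of length less than $N$ which cannot be
extended. Call the numbers $\Psi(x,v_i)$ the \emph{options of $x$}, and the numbers $\Psi(u_i,y)$ the \emph{options of $y$}.
Every value $\Psi(x,y)$ is within $h$ of an option of $x$, an option of $y$, or one of the constants $\Psi(u_i,v_{i'})$.

Divide $(0,1)$ into $6N^2$ open intervals of length $100Nh$, and discard those which contain a constant. At least $5N^2$
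remain, and we call them windows. Choose $x_0$ such that $\Psi(x_0,\cdot)$ has a zero, and $y_0$ with $\Psi(x_0,y_0)=1$. For
a window $J$, choose $y'$ such that $\Psi(x_0,y')$ is the midpoint of $J$, and then $x'$ with $\Psi(x',y')=1$.

The four points $x_0,x',y_0,y'$ have at most $4N$ options in all. Hence, we can choose $\alpha$ in the left half of $J$ and
$\beta$ in the right half, at distance at least $2h$ from these options, and at least $3h$ from the midpoint and the ends of
$J$. Let $g_J:\RR\to[0,1]$ equal $1$ on $[\alpha+h,\beta-h]$ and $0$ outside $(\alpha-h,\beta+h)$, with
$|g_J^{(j)}|\le C_jh^{-j}$.

Call $x$ or $y$ \emph{regular for $J$} if all its options are at distance at least $2h$ from $\alpha$ and $\beta$. If both
are regular, then $f_J=g_J\circ\Psi$ equals $0$ or $1$ at $(x,y)$. Therefore,
\[
E_J(x,y)=f_J(x,y)-f_J(x_0,y)-f_J(x,y_0)+f_J(x_0,y_0)
\]
is an integer at regular pairs. Moreover, $E_J(x',y')\le-1$.

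\emph{Step 3: the corners.} Cut the two circles at $x_0$ and $y_0$, so that they become ordered closed intervals. The
regular pairs with $E_J\ne0$ form a nonempty compact set, which avoids the ends of these intervals. Let $(x_J,y_J)$ be its
lexicographically first point. Some option of $x_J$ is at distance exactly $2h$ from $\alpha$ or $\beta$. Otherwise,
slightly smaller $x$ would still be regular, and the continuous integer $E_J$ would not change. The same holds for $y_J$.
Thus, both $x_J$ and $y_J$ have an option in $J$.

Join $J$ to each other window which contains an option of $x_J$ or $y_J$. Each window creates at most $2N$ edges, so the
graph has average degree at most $4N$. By Tur\'an's theorem, it has an independent set of size $N\le5N^2/(4N+1)$. If
$J\ne J'$ belong to this set, then $x_{J'}$ and $y_{J'}$ have no option in $J$. So they are regular for $J$, and they differ
from $x_J$ and $y_J$, respectively. Number these windows $J_1,\dots,J_N$ in increasing order of $x_J$.

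\emph{Step 4: the determinant.} The matrices $H_i=(E_{J_i}(x_{J_a},y_{J_b}))_{a,b\le N}$ have integer entries. By
minimality, the first $i-1$ rows of $H_i$ vanish, and the first nonzero entry of its $i$th row $w_i$, in the order of $y$,
is at $y_{J_i}$. These positions are distinct, so $w_1,\dots,w_N$ are linearly independent.

We finish as in~\cite{Mesh}. Multiply every $H_i$ on the right by the inverse of the matrix with rows $w_i$. The leading
$i\times i$ block of $H_i$ then has a single nonzero entry, a $1$ at $(i,i)$, and that of $H_{i'}$ vanishes for $i'>i$.
Hence, we can choose $\omega_1,\dots,\omega_N\in\{0,1\}$ successively so that every leading minor of the transformed sum is
nonzero. Thus, the integer matrix $H=\sum_i\omega_iH_i$ is nonsingular, and $|\det H|\ge1$. It is a sample matrix of
$G\circ\Psi$ for $G=\sum_i\omega_ig_{J_i}$. Since $0\le G\le1$, its entries lie in $[-2,2]$.\qed

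\end{document}
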